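# Large Stepsize Gradient Descent for Logistic Loss on Arbitrary Data: Sharp Dependence on Sample Size, Outliers, and Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient descent (GD) with a large constant stepsize $\eta$ for logistic regression on bounded data, without assuming separability. For $n$ samples with margin $\gamma$, Wu, Bartlett, Telgarsky, and Yu (2024) proved that the loss stops oscillating within $\tilde O(\max\{\eta,n\}/\gamma^2)$ steps. They conjectured that the dependence on $n$ can be improved. We settle this conjecture: for small $\gamma$, large $\eta$, and every $n\ge\eta$, the worst-case length of the oscillatory phase is $\Theta(\min\{n,\eta/\gamma\}/\gamma^2)$. When a small fraction $p$ of the data are arbitrary outliers, the largest stepsize that guarantees convergence is $\Theta(\gamma^2/p)$. We also determine the worst-case loss, up to an absolute constant, for every stepsize, horizon, and distribution of margins on $[0,2/5]$. This gives optimal accelerated rates for data without a positive margin.

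## 1 Introduction

Gradient descent with a constant stepsize $\eta>0$ is the iteration
$$w_{t+1}:=w_t-\eta\nabla L(w_t),\qquad w_0:=0.\tag{GD}$$
We apply it to logistic regression,
$$L(w):=\mathbb E\,\ell(\langle z,w\rangle),\qquad \ell(x):=\ln(1+e^{-x}).$$
Here $z$ is a feature vector multiplied by its $\pm1$ label. The expectation is an average over $n$ samples or, more generally, over any distribution.

For large $\eta$ the loss need not be monotone. Define the *phase transition time*
$$\tau:=\inf\{s:\ L(w_{t+1})\le L(w_t)\text{ for all }t\ge s\}.$$
As in Wu et al. (2024), the steps before $\tau$ form the *edge of stability* (EoS) phase, and the later steps form the *stable* phase. For data with margin $\gamma$, their Theorem 1 bounds the loss in both phases and gives $\tau=\tilde O(\max\{\eta,n\}/\gamma^2)$. We remove the separability assumption and strengthen each part.

1. **The EoS phase.** We bound the average loss by a min–max formula in the distribution of margins. The formula never exceeds the earlier bound, and it has a matching lower bound for each distribution on $[0,2/5]$ (Theorems 1 and 6).
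2. **Phase transition.** With margin $\gamma$, we prove $\tau=\tilde O(\eta/\gamma^3)$ regardless of $n$. For $n\ge\eta$ the worst case is $\Theta(\min\{n,\eta/\gamma\}/\gamma^2)$ (Corollary 2 and Theorem 3).
3. **The stable phase.** A small *gradient* guarantees permanent monotonicity, even if the loss is far above $1/\eta$ and some samples are misclassified (Theorem 1).

Two consequences concern data that have no margin.

- **Outliers.** If a fraction $p$ of the data violate the margin, GD converges for $\eta\le\gamma^2/(8p)$. It can cycle forever at a constant multiple of this stepsize (Corollary 4 and Theorem 5).
- **Acceleration without a margin.** Large stepsizes improve the rate polynomially, with no burn-in depending on $n$. For nonnegative margins with bounded density, the step complexity drops from $\Theta(\varepsilon^{-3})$ to $\Theta(\varepsilon^{-2})$ (Corollary 7).

**Implications and limitations.** Our lower bound on $\tau$ comes from *progressive sharpening* (Cohen et al., 2021). The curvature slowly climbs past $2/\eta$, the loss spikes, and the process repeats. Theorems 3 and 5 require $\gamma$ below a small absolute constant and $\eta$ above a threshold depending on $\gamma$. We optimize neither. All our hard instances depend on $\eta$. We do not improve the polylogarithmic bounds known for fixed $n$ and $\eta\to\infty$.

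### 1.1 Related Works

**Phase transition time.** The closest work is Wu et al. (2024). Besides the bound above, their theorem implicitly gives $\tau=\tilde O(\eta^2/\gamma^2)$, which is free of $n$ but quadratic in $\eta$. Later papers improve the dependence on $\eta$.

- Crawshaw and Liu (2026) prove $\tau=\tilde O(n/\gamma+1/\gamma^2)$ in dimension two, for large $\eta\ge n$.
- Gong and Li (2026) prove a bound that is polylogarithmic in $\eta$ and linear in $n$.
- Wen et al. (2026) find the worst-case order $(\ln\eta)^{\min\{n,d\}-2}$ in dimension $d$, for fixed $n$ and small $\gamma$.
- Musat and Boumal (2026) prove $\tau=O(n/\gamma^2)$ above a data-dependent stepsize threshold.

None of these improves the order of the original bound when $n\ge\eta$, the regime we resolve. Zhang et al. (2025) avoid the dependence on $n$ by using adaptive stepsizes.

**Data without a margin.** Meng et al. (2024) show that GD can cycle on non-separable data even when the minimizer is locally stable. We quantify this failure in terms of $\gamma$ and $p$ and prove a matching guarantee. Large stepsizes have also been studied with regularization (Wu et al., 2025) and Gaussian design (Chen and Mazumdar, 2026). Frei et al. (2021) use soft-margin conditions to analyze GD with small stepsizes.

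**Borrowed ideas.** Our loss bound extends the split comparator of Wu et al. (2024), using a sup-convolution (Lasry and Lions, 1986). Averaging the smallest margins is familiar from boosting (Shalev-Shwartz and Singer, 2008). Lemma 9 is the perceptron argument of Novikoff (1962), with an entropy estimate that also appears in Musat and Boumal (2026). Wen et al. (2026) also use an extra sample to place the first iterate, as we do in Appendix C.

## 2 GD for Logistic Regression

The following assumption is in force throughout.

**Assumption 1 (Bounded data).** $\|z\|\le1$ almost surely.

Fix any unit vector $w_*$. Let $M:=\langle z,w_*\rangle$ be the margin of a random sample, and let $q$ be its quantile function. Define
$$\Phi(\nu):=\int_0^\nu q(u)\,du\quad(0\le\nu\le1),\qquad \Phi(\nu):=\infty\quad(\nu>1).$$
Thus $\Phi(\nu)/\nu$ is the mean of the lowest $\nu$-fraction of the margins. It is non-decreasing in $\nu$ and may be negative. The data have *margin* $\gamma$ if $M\ge\gamma>0$, in which case $\Phi(\nu)\ge\gamma\nu$.

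**Theorem 1 (Loss and phase transition for arbitrary data).** For every $\eta>0$, (GD) satisfies the following.

- **The EoS phase.** For every $t\ge1$,
$$\frac1t\sum_{k=0}^{t-1}L(w_k)\le\mathcal R(\eta,t):=\inf_{\theta\ge0}\,\sup_{r\ge0}\Big\{\mathbb E\,\ell(\theta M-r)-\frac{r^2}{2\eta}+\frac{\theta^2}{2\eta t}\Big\}.$$
- **The stable phase.** Suppose that
$$L(w_s)\le1/\eta,\qquad\text{or}\qquad \|\nabla L(w_s)\|\le\Phi(1/\eta)\ \text{ with }\ \Phi(1/\eta)>0.\tag{1}$$
Then $\tau\le s$, and for every vector $v$ and every $t>s$,
$$L(w_t)\le L(v)+\frac{\|w_s-v\|^2}{2\eta(t-s)}.$$
- **Phase transition time.** Let $\nu\in(0,1]$ satisfy $\Phi(\nu)>0$. Suppose that $\nu\le\Phi(1/\eta)$, or that there are $n$ samples and $\nu\le1/(2\max\{\eta,n\})$. Then (1) holds for some
$$s\le\frac{\nu}{\Phi(\nu)^2}\Big(1+\frac{2\ln(1/\nu)}{\eta}\Big).$$

The first part is proved at the end of this section, and the others in Appendix A. For data with margin $\gamma$, Lemma 10 gives
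$$\mathcal R(\eta,t)\le\frac{1+\ln^2(\gamma^2\eta t)+\eta^2/4}{\gamma^2\eta t},\tag{2}$$
which is the EoS bound of Wu et al. (2024). The first condition in (1) is their stability criterion. The second removes the sample size.

**Corollary 2 (Transition time under a margin).** Consider $n$ samples with margin $\gamma$, and let $\eta\ge1$. Then
$$\tau\le\frac{m}{\gamma^2}\Big(1+\frac{2\ln m}{\eta}\Big),\qquad m:=\min\Big\{2\max\{\eta,n\},\ \frac\eta\gamma\Big\}.$$
In particular, $\tau\le(\eta+2\ln(\eta/\gamma))/\gamma^3$ for every $n$.

The next theorem, proved in Appendix C, shows that the third power of $1/\gamma$ is necessary.

**Theorem 3 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,10^{-8}]$ there is $\eta_0(\gamma)$ such that, for all $\eta\ge\eta_0(\gamma)$ and all $n\ge\eta$, some dataset of $n$ samples in $\mathbb R^5$ with margin $\gamma$ has
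$$\tau\ge\frac{c}{\gamma^2}\min\Big\{n,\ \frac\eta\gamma\Big\}.$$

So the worst-case EoS phase grows linearly with $n$ from $n=\eta$ to $n\asymp\eta/\gamma$, and then stops growing.

**A proof technique.** A few badly misclassified samples can keep the loss large while contributing little to the gradient. We therefore track the gradient norm. A small gradient forces small curvature, through $\Phi$. Small curvature in turn prevents the gradient from growing. This makes the second condition in (1) permanent.

For the EoS bound, we let the comparator move with the gradient. Put $u:=\theta w_*$, $d_k:=\nabla L(w_k)$, and $r_k:=\eta\|d_k\|$. By convexity,
$$\begin{aligned}\frac{\|w_{k+1}-u\|^2-\|w_k-u\|^2}{2\eta}&=\langle d_k,\,u+\eta d_k-w_k\rangle-\frac{r_k^2}{2\eta}\\&\le L(u+\eta d_k)-\frac{r_k^2}{2\eta}-L(w_k).\end{aligned}$$
Assumption 1 gives $L(u+\eta d_k)\le\mathbb E\,\ell(\theta M-r_k)$. Taking the supremum over $r_k$ and summing over $k<t$ proves the first part of Theorem 1.

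## 3 Outliers and General Margin Distributions

**Outliers.** Theorem 1 applies even when no separator exists.

**Corollary 4 (Convergence with outliers).** Let $\gamma\in(0,1]$ and $\Pr(M<\gamma)\le p$. If $1\le\eta\le\gamma^2/(8p)$, then
$$\tau\le\frac{8}{\gamma^3}\Big(\eta+2\ln\frac{2\eta}{\gamma}\Big)\qquad\text{and}\qquad L(w_t)\to\inf L.$$

**Theorem 5 (The stepsize range is sharp).** There is an absolute constant $C$ with the following property. For every $\gamma\in(0,10^{-8}]$ and $\eta\ge\eta_0(\gamma)$, there is a finite dataset in $\mathbb R^5$ with $\Pr(M<\gamma)\le C\gamma^2/\eta$ on which $(w_t)_{t\ge1}$ is periodic with non-constant loss.

The proofs are in Appendices B and C. By (3) below, the curvature at any minimizer is at most $2p/\gamma$. Local stability would thus allow stepsizes of order $\gamma/p$, which exceeds the global threshold by a factor of order $1/\gamma$.

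**The worst-case loss.** The next theorem, proved in Appendix D, shows that no better EoS bound follows from the margin distribution.

**Theorem 6 (Tightness for each margin distribution).** There is an absolute constant $c>0$ with the following property. For every law on $[0,2/5]$, every $\eta>0$, and every $t\ge1$, there is a data distribution in $\mathbb R^3$ for which $M$ has this law and
$$\min_{1\le k\le t}L(w_k)\ge c\,\mathcal R(\eta,t).$$

For $M\equiv\gamma$, Appendix E shows that
$$\mathcal R(\eta,t)\ge\min\Big\{\frac14,\ \frac{\max\{1,\eta\}}{18\gamma^2t}\Big\}.$$
Hence, for large $\eta$, the loss can stay above $1/\eta$ for $\Omega(\eta^2/\gamma^2)$ steps. Corollary 2 therefore cannot be derived from the loss criterion alone. Also, a margin alone yields no rate better than $1/t$ uniformly in $n$. When margins accumulate near zero, however, large stepsizes give a polynomial gain at every sample size.

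**Corollary 7 (Acceleration without a margin).** Suppose that $q(\nu)\ge\kappa\nu^{1/\alpha}$ for all $\nu\in(0,1]$, where $\alpha,\kappa>0$. For $\varepsilon\in(0,1]$, the stepsize $\eta:=\varepsilon^{-\min\{1,1/\alpha\}}$ gives $L(w_T)\le\varepsilon$ whenever
$$T\ge C_{\alpha,\kappa}\,\varepsilon^{-\max\{2/\alpha,\ 1+1/\alpha\}}.$$
Conversely, let $\kappa\le2/5$ and let $\varepsilon$ be small. If a pair $(\eta,T)$ guarantees $\min_{k\le T}L(w_k)\le\varepsilon$ on all such data, then $T$ is at least of this order. If moreover $\eta\le8$, the range of the classical descent lemma, then $T=\Omega(\varepsilon^{-1-2/\alpha})$.

## 4 Conclusion

The phase structure of large stepsize GD extends beyond separable data. We determined the worst-case length of the EoS phase for $n\ge\eta$, the largest safe stepsize under outliers, and the worst-case loss for a given distribution of nonnegative margins. A tight loss formula for margins of both signs remains open.

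## Appendix A. Proof of Theorem 1

Let $g(x):=-\ell'(x)=1/(1+e^x)$ and $G(w):=\mathbb E\,g(\langle z,w\rangle)$. We have $\ell''\le g\le\ell$, and $g(x-r)\le e^rg(x)$ for $r\ge0$.

If a random variable $h\in(0,1)$ has mean $\nu$, then
$$\mathbb E[hM]\ge\nu q(\nu)-\mathbb E(q(\nu)-M)_+=\Phi(\nu).$$
These facts and Assumption 1 give
$$\begin{gathered}\Phi(G(w))\le\langle-\nabla L(w),w_*\rangle\le\|\nabla L(w)\|\le G(w)\le L(w),\\0\preceq\nabla^2L(w')\preceq e^{\|w'-w\|}G(w)\,I.\end{gathered}\tag{3}$$

We first show that the stability criterion is preserved.

**Lemma 8 (Invariance).** Let $\mathcal S$ be the set of points satisfying (1). If $w\in\mathcal S$ and $d:=\nabla L(w)$, then $w-\eta d\in\mathcal S$ and $L(w-\eta d)\le L(w)-\frac\eta2\|d\|^2$.

*Proof.* We claim that $G\le1/\eta$ on $\mathcal S$. Under the first condition this follows from $G\le L$. Under the second, $G>1/\eta$ would give the contradiction
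$$\|\nabla L\|\ge\Phi(G)\ge\eta G\,\Phi(1/\eta)>\Phi(1/\eta).$$

For $x\in[0,1]$, let $w(x):=w-x\eta d$ and $H_x:=\eta\int_0^x\nabla^2L(w(y))\,dy$. Since $\eta\|d\|\le1$, (3) gives $0\preceq H_x\preceq(e^x-1)I\preceq2I$. Hence $\nabla L(w(x))=(I-H_x)d$ has norm at most $\|d\|$. Moreover,
$$L(w(x))\le L(w)-\eta\|d\|^2\int_0^x(2-e^y)\,dy\le L(w).$$
So the whole segment lies in $\mathcal S$, where $\nabla^2L\preceq I/\eta$. Taylor's theorem now gives the stated decrease. ∎

The next lemma needs only that the lowest $\nu$-fraction of the margins have a positive mean.

**Lemma 9 (Hitting time).** Let $\nu\in(0,1]$ and $\Phi(\nu)>0$. Then $G(w_s)\le\nu$ for some $s\le\nu\,\Phi(\nu)^{-2}(1+2\ln(1/\nu)/\eta)$.

*Proof.* Suppose that $G_k:=G(w_k)>\nu$ for all $k<t$, and put $S:=\sum_{k<t}G_k$. By (3),
$$\|w_t\|\ge\eta\sum_{k<t}\Phi(G_k)\ge\eta S\,\Phi(\nu)/\nu.$$
Since $x\le\ln(1/g(x))$, Jensen's inequality gives
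$$\langle-\nabla L(w_k),w_k\rangle\le G_k\ln(1/G_k)\le G_k\ln(1/\nu).$$
Also $\|\nabla L(w_k)\|^2\le G_k$. Expanding $\|w_{k+1}\|^2$ and summing yields $\|w_t\|^2\le(\eta^2+2\eta\ln(1/\nu))S$. Comparing the two bounds on $\|w_t\|$ gives
$$t\nu\le S\le\frac{\nu^2}{\Phi(\nu)^2}\Big(1+\frac{2\ln(1/\nu)}\eta\Big).\qquad∎$$

*Proof of Theorem 1.* The first part was proved in Section 2.

If (1) holds, Lemma 8 applies at every $k\ge s$, so $\tau\le s$. Together with convexity, it gives
$$L(w_{k+1})-L(v)\le\langle d_k,w_k-v\rangle-\frac\eta2\|d_k\|^2=\frac{\|w_k-v\|^2-\|w_{k+1}-v\|^2}{2\eta}.$$
Summing and using monotonicity proves the second part.

For the third part, take $s$ from Lemma 9. If $\nu\le\Phi(1/\eta)$, then $\|\nabla L(w_s)\|\le G(w_s)\le\Phi(1/\eta)$. If $\nu\le1/(2\max\{\eta,n\})$, then every sample has $g\le1/2$ at $w_s$. So $\ell=-\ln(1-g)\le2g$ for each sample, and $L(w_s)\le1/\eta$. ∎

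To evaluate $\mathcal R$, define
$$\Lambda(\theta):=\mathbb E\,\ell(\theta M),\qquad D(\theta):=\max_{0\le\nu\le1}\{\eta\nu^2/2-\theta\Phi(\nu)\}\ge0.$$

**Lemma 10 (Splitting).** For all $\theta_1,\theta_2\ge0$,
$$\mathcal R(\eta,t)\le\Lambda(\theta_1)+D(\theta_2)+\frac{(\theta_1+\theta_2)^2}{2\eta t}.$$

*Proof.* Fix $r$, and put $X:=(\theta_1+\theta_2)M-r$ and $\nu:=\mathbb E g(X)$. By convexity,
$$\mathbb E\,\ell(X)\le\Lambda(\theta_1)+\mathbb E[g(X)(r-\theta_2M)]\le\Lambda(\theta_1)+r\nu-\theta_2\Phi(\nu).$$
Finally, $r\nu-r^2/(2\eta)\le\eta\nu^2/2$. ∎

With margin $\gamma$, take $\theta_2=\eta/(2\gamma)$, so that $D(\theta_2)=0$, and take $\theta_1=\max\{0,\ln(\gamma^2\eta t)\}/\gamma$. This proves (2).

## Appendix B. Proofs of Corollaries 2 and 4

For Corollary 2, apply Theorem 1 with $\nu=1/m$. The inequality $\Phi(x)\ge\gamma x$ shows that this choice is admissible and gives the bound.

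For Corollary 4, we have $q\ge-1$ on $(0,p]$ and $q\ge\gamma$ on $(p,1]$. Hence
$$\Phi(x)\ge\gamma x-2p\ge\gamma x-\gamma^2/(4\eta).$$
For $\nu:=\gamma/(2\eta)$, this gives $\Phi(1/\eta)\ge\nu$ and $\Phi(\nu)\ge\gamma\nu/2$. The third part of Theorem 1 now bounds $\tau$. The second part gives $\limsup_tL(w_t)\le L(v)$ for every $v$. ∎

## Appendix C. Proofs of Theorems 3 and 5

In our construction, a rare misclassified sample slowly pushes the iterate into a narrow wedge formed by two other samples. The curvature rises until the iterate is thrown out. A further sample then returns it to its starting position, and the cycle repeats.

**Weighted samples.** Take vectors $v_i$ of norm at most $22$, with weights $m_i$ summing to $W:=\eta/22^2$. Let
$$f(u):=\sum_im_i\,\ell(\langle v_i,u\rangle),\qquad\Gamma(u):=u-\nabla f(u).$$
If $z=v_i/22$ with probability $m_i/W$, then $w_t=22\,\Gamma^t(0)$ and $L(w_t)=f(\Gamma^t(0))/W$. This distribution is a dataset of $n$ samples if every weight is a multiple of $\omega:=W/n$.

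**Parameters.** Fix a rational $\lambda\in[4400\gamma,4500\gamma]$. Let $K$ be the largest multiple of $\omega$ with $22.5K\le W$. Let $\delta\ge\lambda$ be minimal such that $200\delta$ is a multiple of $\omega$. Since $n\ge\eta$,
$$\lambda\le\delta\le\lambda+\omega/200\le10^{-4}.$$
For Theorem 5, $n$ is only an auxiliary parameter, chosen so large that $\delta\le2\lambda$. In this appendix, asymptotic notation refers to $K\to\infty$ with $\gamma$ fixed, uniformly in $n$.

We will compare GD with approximate trajectories by means of the following lemma.

**Lemma 11 (Tracking).** Let $f$ be convex with $\nabla^2f\preceq\beta I$, where $\beta\ge2$, and let $\Gamma=I-\nabla f$. Call a point *flat* if $\nabla^2f\preceq2I$ on the unit ball around it. Suppose that at most $Q$ terms of $U_0,\dots,U_k$ are not flat. For a point $u$, put
$$\zeta:=\|u-U_0\|+\sum_{j<k}\|\Gamma(U_j)-U_{j+1}\|.$$
If $\zeta\beta^Q\le1$, then $\|\Gamma^j(u)-U_j\|\le\zeta\beta^Q$ for all $j\le k$.

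*Proof.* The map $\Gamma$ is $\beta$-Lipschitz everywhere and $1$-Lipschitz on the unit ball around a flat point. By induction, the error stays at most $1$, and each term of $\zeta$ is multiplied by $\beta$ at most $Q$ times. ∎

### C.1 One Spike

The *pusher* is $v_1:=e_1$, with weight $200\delta$. The *wedge* consists of $v_\pm:=\delta(e_2-e_1)\pm e_3$, each with weight $10K$. While the pusher is badly misclassified, these three samples approximately induce the map
$$\Gamma_0(u):=u+200\delta e_1+k_+v_++k_-v_-,\qquad k_\pm:=10K\,g(\langle v_\pm,u\rangle).$$
This is the gradient map of a convex function with $\beta=O(K)$.

Write $a:=\delta\langle u,e_2-e_1\rangle$, $b:=\langle u,e_3\rangle$, and $\sigma:=k_++k_-$. Then $\Gamma_0$ acts by
$$a'=a+2\delta^2(\sigma-100),\qquad b'=b-\frac{10K\sinh b}{\cosh a+\cosh b}.\tag{4}$$
On the unit ball around $u$, the wedge contributes at most $3\sigma I$ to the Hessian. So points with $\sigma\le1/2$ are flat for $\Gamma_0$.

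**Lemma 12 (Slow sharpening and a spike).** For large $K$, the recursion (4) has an orbit $(a_j,b_j)_{j=0}^J$ such that:

1. $200\delta J=K+o(K)$, and $0\le a_j\le2\delta K$ for all $j$.
2. $|b_0|\le1$, $|b_j|\le K/2$ for $j<J$, and $b_J=K$.
3. $\sum_{j<J}\sigma_j\le4K$, and $\sigma_j\le1/2$ for all but $O(\sqrt K)$ indices.

*Proof.* Let $\psi(a):=20Kg(a)$ and $\phi(a):=a+2\delta^2(\psi(a)-100)$. On the invariant line $b=0$, the recursion is $a'=\phi(a)$.

*A symmetric orbit.* Choose $a^\circ=O(\ln K)$ with $\psi(a^\circ)=e^{-\delta^2}$. By the intermediate value theorem, each $a\ge a^\circ$ has a $\phi$-preimage in $[a+198\delta^2,a+200\delta^2]$. Going backward $J_0:=\lfloor K/(200\delta)\rfloor$ times gives an orbit $(\bar a_j)$ with $\bar a_{J_0}=a^\circ$ and $\bar a_0\le a^\circ+\delta K$. Continue it forward to the first index $J_1$ with $\psi(\bar a_{J_1})\ge50$.

Each step before $J_1$ lowers $\bar a_j$ by between $100\delta^2$ and $200\delta^2$. In this range $(\ln\psi)'=-1+o(1)$, so each step multiplies $\psi$ by a factor in $[e^{99\delta^2},e^{200\delta^2}]$. Therefore
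$$J_1=J_0+O(1),\qquad\sum_{j\le J_1}\psi(\bar a_j)=O(1),\qquad\psi(\bar a_{J_1})\le51.$$
Moreover, no $\psi(\bar a_j)$ lies in $(e^{-\delta^2},e^{\delta^2})$.

*A small perturbation survives.* Now start from $(\bar a_0,b_0)$ with $0<b_0\le e^{-\sqrt K}$. Lemma 11, applied to $\Gamma_0$ with $Q=O(1)$, gives $|a_j-\bar a_j|+|b_j|=o(1)$ uniformly for $j\le J_1$. Thus $\sigma_j=(1+o(1))\psi(\bar a_j)$. By the mean value theorem,
$$b_{j+1}=(1-s_j)b_j,\qquad s_j=(1+o(1))\psi(\bar a_j).$$
The $s_j$ have bounded sum and satisfy $|1-s_j|\ge\delta^2/2$. Hence $|b_{J_1}|=\Omega(b_0)$. Also $40\le\psi(a_{J_1})\le100$.

*The perturbation doubles.* For $a\ge0$,
$$\psi(a)\le\sigma\le\psi(a)+|b'-b|.$$
The first inequality holds because $\sigma=10K\big(1-\frac{\sinh a}{\cosh a+\cosh b}\big)$ is non-decreasing in $|b|$. The second holds because $\sigma=2\min k_\pm+|k_+-k_-|$.

Let $a^*>0$ solve $\psi(a^*)=100$. The map $\phi$ fixes $a^*$ and is increasing on $[a^*,\infty)$. Since $a_{j+1}\ge\phi(a_j)$, we have $a_j\ge a^*$ for all $j\ge J_1$. For these $j$, it follows that
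$$\sigma_j\le100+|b_{j+1}-b_j|,\qquad a_{j+1}\le a_j+2\delta^2|b_{j+1}-b_j|.\tag{5}$$

We claim that $|b_{j+1}|\ge2|b_j|$ from $J_1$ on, as long as $|b_j|\le K$. Assume this before step $j$, and put $x:=|b_j|$. Then $\sum_{i=J_1}^{j-1}|b_{i+1}-b_i|\le3x$. By (5), $a_j\le a_{J_1}+6\delta^2x\le a_{J_1}+x/2$. So (4) gives
$$\begin{aligned}|b_{j+1}-b_j|&\ge5K\min\{e^{-a_j}\sinh x,\ \tanh x\}\\&\ge\min\{10e^{-x/2}\sinh x,\ 5x\tanh K\}\ge3x.\end{aligned}$$
Here we used $5Ke^{-a_{J_1}}\ge\psi(a_{J_1})/4$, the concavity of $\tanh$, and $e^{-x/2}\sinh x\ge x/2$. The claim follows.

*Tuning the spike.* For $b_0=e^{-\sqrt K}$, doubling gives $\max_{j\le J_2}|b_j|\ge K$ with $J_2=J_1+O(\sqrt K)$. This maximum is continuous in $b_0$ and vanishes at $b_0=0$. So it equals $K$ for some $b_0\in(0,e^{-\sqrt K}]$.

For that orbit, let $J>J_1$ be the first index with $|b_J|=K$. By symmetry we may assume $b_J=K$. Item 2 follows from doubling. Items 1 and 3 follow from the estimates up to $J_1$, together with (5), $J-J_1=O(\sqrt K)$, and $\sum_{j=J_1}^{J-1}|b_{j+1}-b_j|\le3K$. ∎

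### C.2 Closing the Cycle

The map $\Gamma_0$ commutes with translations along $e_1+e_2$. So the orbit of Lemma 12 lifts to a $\Gamma_0$-orbit $u_0,\dots,u_J$ in $\mathrm{span}(e_1,e_2,e_3)$ with $\langle u_J,e_1\rangle=-3K/4$. For $j\le J$,
$$\langle u_j,e_1\rangle=-\frac{3K}4-200\delta(J-j)+\delta\sum_{i=j}^{J-1}\sigma_i\in[-1.76K,\,-0.74K].$$
The bounds on $a_j$ and $b_j$ then give $\|u_j\|\le3K$. Define
$$u_{J+1}:=u_0-10Kv_+-200\delta e_1,\qquad K\bar v:=u_{J+1}-u_J-10Kv_--200\delta e_1.\tag{6}$$
Then $\|u_{J+1}\|\le14K$. Lemma 12 also gives
$$\bar v=-e_1-e_3-\Big(20+\frac1K\sum_{j<J}\sigma_j\Big)\delta(e_2-e_1)+o(1).$$
Hence $\|\bar v+e_1+e_3\|\le35\delta$, and so
$$\langle\bar v,u_J\rangle\le-K/5,\qquad\langle\bar v,u_j\rangle\ge K/5\quad(0\le j\le J+1,\ j\ne J).\tag{7}$$

We add three more samples.

- The *reset* is $v_2:=\bar v+\lambda e_4$, with weight $K$.
- The *outlier* is $v_3:=-e_4$. Its weight is $m_3:=0$ for Theorem 3, and $m_3:=\lambda K/(J+2)\le401\lambda^2$ for Theorem 5.
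- The *starter* $v_0$ takes the remaining weight $m_0\in[K,2K]$. It is defined by the equation
$$\Gamma(0)=\tfrac12\sum_im_iv_i=u_0+Ke_4+10Ke_5.$$

Thus $m_0v_0=20Ke_5+h$, where $h\perp e_5$, $\|h\|\le8K$, and $\langle h,e_4\rangle>0$. In particular, every vector has norm below $21.6$.

**The margin.** Let
$$\bar w:=\frac\lambda{100}e_1+\frac{\lambda}{50\delta}e_2+e_4+e_5,\qquad w_*:=\bar w/\|\bar w\|.$$
The inner products of $\bar w$ with $v_1$, $v_\pm$, $v_2$, and $v_0$ are at least $\lambda/100$, $\lambda/100$, $\lambda/4$, and $5$, respectively. Since $\|\bar w\|\le2$, every sample except the outlier has $M\ge\lambda/4400\ge\gamma$.

**An approximate trajectory.** For $t=i(J+2)+j$ with $0\le j\le J+1$, set
$$U_t:=u_j+y_te_4+10Ke_5,\qquad y_t:=K-m_3t+\lambda K\big(i+\mathbf 1\{j=J+1\}\big).$$
For Theorem 3 we use the first $N:=\lfloor1/(20\lambda^2)\rfloor$ cycles. For Theorem 5 we use one cycle, and then $U_{J+2}=U_0$. In both cases $\Gamma(0)=U_0$ and $K/2\le y_t\le K/(10\lambda)$.

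The inner products of the samples with $U_t$ are as follows.

- For the pusher and the outlier, they are at most $-K/2$.
- For the starter, they are at least $(200K^2-8K\cdot14K)/m_0\ge K$.
- For the reset, by (7), they are at most $-K/10$ when $j=J$ and at least $K/10$ otherwise.
- For the wedge, they have absolute value at least $K/2$ when $j\in\{J,J+1\}$. The negative one belongs to $v_-$ when $j=J$, and to $v_+$ when $j=J+1$.

In each listed case, $g$ is within $e^{-K/10}$ of $0$ or $1$. Rounding these values makes the update send $U_t$ exactly to $U_{t+1}$. This follows from the definition of $\Gamma_0$ for $j<J$, and from (6) for $j\ge J$. Therefore
$$\|\Gamma(U_t)-U_{t+1}\|=e^{-\Omega(K)}.$$

Since $\ell''(x)\le e^{-|x|}$, the point $U_t$ is flat for $\Gamma$ whenever $j<J$ and $\sigma_j\le1/2$. There are $O(K)$ steps in total. Lemma 11 thus applies with $\zeta=e^{-\Omega(K)}$, $\beta=O(K)$, and $Q=O(\sqrt K)$. It gives, uniformly in $t$,
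$$\|\Gamma^{t+1}(0)-U_t\|=o(1).\tag{8}$$

At the iterates with $j=0$, the samples of weight $\Theta(K)$ have inner products at least $-2$, and the others have weight $O(1)$. So $f=O(K)$ there. At the iterates with $j=J$, the reset alone gives $f\ge K^2/11$. Hence the loss increases during every cycle.

*Proof of Theorem 3.* All weights are multiples of $\omega$, so we have $n$ samples with margin $\gamma$. The loss increases in the last cycle, so
$$\tau\ge(N-1)J\ge\frac1{40\lambda^2}\cdot\frac K{400\delta}.$$
Now use $\lambda\le4500\gamma$, $K\ge W/23$, and $\delta\le4500\gamma+\eta/n$. ∎

*Proof of Theorem 5.* All weights are rational multiples of $W$, so they define a finite dataset. The fraction of outliers is $m_3/W\le C\gamma^2/\eta$.

It remains to close the orbit exactly. For $\xi$ in the closed unit ball of $\mathbb R^5$, replace $v_2$ by $v_2+\xi/K$ and $v_0$ by $v_0-\xi/m_0$. Call the new map $\Gamma_\xi$. We still have $\Gamma_\xi(0)=U_0$, and the norm and margin bounds persist for large $K$.

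Consider the sequence $U_0,\dots,U_J,\ U_{J+1}+\xi,\ U_0+\xi$. Along it, the inner products listed above change by $O(1)$. So it satisfies the same one-step and flatness estimates for $\Gamma_\xi$. As in (8),
$$\Gamma_\xi^{J+2}(U_0)=U_0+\xi+o(1)$$
uniformly in $\xi$. The continuous map $\xi\mapsto U_0+\xi-\Gamma_\xi^{J+2}(U_0)$ therefore sends the unit ball into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma_\xi^{J+2}(U_0)=U_0$. The orbit is periodic, and the loss increases during each period. ∎

## Appendix D. Proof of Theorem 6

We begin with a lemma showing that an unbalanced pair of samples keeps oscillating.

**Lemma 13 (Persistent oscillation).** Let $B\ge50$, and let $(c_j)_{1\le j<k}$ be random variables with $|c_j|\le B/16$. Suppose that $x_1=1/2$ and
$$x_{j+1}=x_j+2\,\mathbb Eg(c_j+Bx_j)-\mathbb Eg(c_j-Bx_j).$$
Then $|x_j|\ge1/5$ for $1\le j\le k$.

*Proof.* Suppose $|x_j|\ge1/5$. Since $g(-x)=1-g(x)$, we have $x_{j+1}=x_j-1+\epsilon_j$ if $x_j>0$, and $x_{j+1}=x_j+2-\epsilon_j$ if $x_j<0$. In both cases
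$$e^{-B(|x_j|+1/16)}\le\epsilon_j\le3e^{-B(|x_j|-1/16)}\le0.01.$$
If $x_j\in[1/4,3/4]$, then $x_{j+1}\in[-0.75,-0.24]$ and $x_{j+2}\ge1$. Therefore
$$x_{j+3}=x_j+\epsilon_j-\epsilon_{j+1}+\epsilon_{j+2}.$$
This could leave $[1/4,3/4]$ only if $x_j\le0.26$ or $x_j\ge0.73$. In the first case $|x_{j+1}|\ge0.73$, so $\epsilon_{j+1}\le\epsilon_j$. In the second case $|x_{j+1}|\le0.27$, so $\epsilon_{j+1}\ge\epsilon_j+\epsilon_{j+2}$. Thus $x_{j+3}\in[1/4,3/4]$, and induction finishes the proof. ∎

*Proof of Theorem 6.* Let $C_0:=3072$. Since $M\ge0$, the function $\Lambda+D$ is positive, continuous, and non-increasing. So there is $\theta>0$ with
$$\Lambda(C_0\theta)+D(C_0\theta)=\frac{2C_0^2\theta^2}{\eta t}=:\rho.$$
Lemma 10 gives $\mathcal R(\eta,t)\le2\rho$. Let $\nu$ attain the maximum in $D_0:=D(C_0\theta)$. Then $D_0\le\eta\nu^2/2$. If $\nu>0$, the inequalities $D_0\ge0$ and $\Phi(\nu)\ge\frac\nu2q(\nu/2)$ give
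$$\theta\,q(\nu/2)\le\eta\nu/C_0.\tag{9}$$

*The data.* Let $M=q(U)$, with $U$ uniform on $(0,1)$. Put
$$v:=(1,\sqrt3,0),\qquad v':=(1,-\sqrt3,0),\qquad\pi:=\min\Big\{\frac12,\ \frac{\theta}{4\eta t\,\mathbb EM}\Big\},$$
with $\pi=1/2$ if $\mathbb EM=0$. Independently of $U$, let $z:=Mv'$ with probability $\pi$, and $z:=Mv+\xi e_3$ otherwise. Here $\xi=0$ if $U>\nu/2$. If $U\le\nu/2$, then $\xi=1/2$ with probability $2/3$, and $\xi=-1/2$ otherwise. Thus $\|z\|\le1$ and $\langle z,e_1\rangle=M$.

Write $w_j=A_jv+A_j'v'+2y_je_3$. The sequence $A_j$ is non-decreasing. For $j\le t$, we have $0\le A_j\le\eta t\,\mathbb EM$ and $0\le A_j'\le\theta/4$. Fix $1\le k\le t$. We show that $L(w_k)\ge c\rho$ for an absolute constant $c>0$.

*Case 1: $A_k\ge\theta$.* Then $\theta\le\eta t\,\mathbb EM$, so $\pi=\theta/(4\eta t\,\mathbb EM)$. Also $\langle v',w_k\rangle=4A_k'-2A_k\le-\theta$. Hence
$$L(w_k)\ge\pi\theta\,\mathbb EM=\rho/(8C_0^2).$$

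*Case 2: $A_k<\theta$.* Then $|\langle v,w_j\rangle|\le4\theta$ for all $j\le k$. Given $U$, with probability at least $1/6$ the sample has the second form and $\xi y_k\le0$. So
$$L(w_k)\ge\Lambda(4\theta)/6\ge\Lambda(C_0\theta)/6.$$
It remains to compare $L(w_k)$ with $D_0$, and we may assume $\nu>0$.

Let $\mu:=(1-\pi)\nu/2\ge\nu/4$ be the mass of the samples with nonzero third coordinate, and let $B:=\eta\mu/12$. Their inner products with $w_j$ are $c_j\pm y_j$, where $c_j:=M\langle v,w_j\rangle$. By (9),
$$|c_j|\le4\theta\,q(\nu/2)\le B/16.$$

If $B<50$, then $D_0\le1200\nu$ and $\Lambda(4\theta)\ge\ell(4)\nu/2$. So $L(w_k)$ is at least an absolute constant times $D_0$.

If $B\ge50$, then $x_j:=y_j/B$ satisfies the hypotheses of Lemma 13, with expectations conditional on $U\le\nu/2$. So samples of total mass at least $\mu/3$ have $\langle z,w_k\rangle\le-B/8$. Therefore
$$L(w_k)\ge\frac{\mu B}{24}\ge\frac{\eta\nu^2}{4608}\ge\frac{D_0}{2304}.\qquad∎$$

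## Appendix E. Proof of Corollary 7

Constants in this appendix may depend on $\alpha$ and $\kappa$.

*Upper bound.* Take $\theta:=C\varepsilon^{-1/\alpha}$ with $C$ large. Then
$$\Lambda(\theta)\le\int_0^\infty e^{-\kappa\theta\nu^{1/\alpha}}\,d\nu=O(\theta^{-\alpha}),$$
so $\Lambda(\theta)\le\varepsilon/4$.

For $\nu\in[\varepsilon,1]$, the choice of $\eta$ gives $\eta\nu^{1-1/\alpha}\le\varepsilon^{-1/\alpha}$. Since $\Phi(\nu)\ge\frac{\kappa\alpha}{1+\alpha}\nu^{1+1/\alpha}$, this implies $\eta\nu^2/2\le\theta\Phi(\nu)$. For $\nu\le\varepsilon$, we have $\eta\nu^2/2\le\varepsilon/2$. Thus $D(\theta)\le\varepsilon/2$.

For the stated $T$, Lemma 10 gives
$$\mathcal R(\eta,T)\le\frac{3\varepsilon}4+\frac{2\theta^2}{\eta T}\le\varepsilon.$$
By Theorem 1, some $s<T$ has $L(w_s)\le\varepsilon\le1/\eta$, and the loss is non-increasing afterwards.

*Lower bound.* Take $q(\nu)=\kappa\nu^{1/\alpha}$. By Theorem 6, after changing $\varepsilon$ by a constant factor, it suffices to bound $T$ under the assumption $\mathcal R(\eta,T)<\varepsilon\le1/4$. Let $\theta$ witness this inequality.

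Choosing $r=0$ gives $T>\theta^2/(2\eta\varepsilon)$ and $4\varepsilon\,\ell(\theta q(4\varepsilon))<\varepsilon$. Since $\ell(1)>1/4$, it follows that $\theta q(4\varepsilon)>1$. Choosing $r=\eta\nu$, and using $\ell(x)\ge-x$ on the lowest $\nu$-fraction of the margins, gives $\eta\nu^2/2-\theta\nu q(\nu)<\varepsilon$. Hence
$$\theta>\frac1{q(4\varepsilon)},\qquad\eta\le\frac{3\theta q(\nu)}{\nu}\quad\text{for all }\nu\in[4\varepsilon,1].\tag{10}$$

Substituting into $T>\theta^2/(2\eta\varepsilon)$ gives $T=\Omega(\varepsilon^{-1-1/\alpha})$ from $\nu=1$, and $T=\Omega(\varepsilon^{-2/\alpha})$ from $\nu=4\varepsilon$. If $\eta\le8$, the first inequality in (10) gives $T=\Omega(\varepsilon^{-1-2/\alpha})$. ∎

The derivation of (10) also applies to $q\equiv\gamma$, where it gives $\theta\gamma\ge\max\{1,\eta/3\}$. This proves the bound on $\mathcal R$ stated after Theorem 6.
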